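# Randomized Sketching Determines the Memory of Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized sketches are used to bound the memory of online kernel learners, but it has not been known how much memory a given kernel requires, or whether another method could use less. We answer both questions for expected regret against oblivious adversaries. We count the bits kept between rounds, and do not charge for computation or for a read-only random seed.

For every bounded hypothesis class and every family of bounded losses, the memory needed for long-run average regret $\epsilon$ equals the size of the smallest randomized sketch of the class, up to a slack in $\epsilon$ and an additive logarithmic term. The proof gives a learner without a clock that has long-run average regret $O(\eta)$ against $N$ experts using $\log N+O(\log\log N+\log(1/\eta))$ bits.

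For the unit ball of every kernel bounded by one, under 1-Lipschitz losses, the memory lies between $\gamma(4\epsilon)-1$ and $\gamma(\epsilon/8)+O(\log(1/\epsilon))$ bits, where $\gamma$ is the maximum information gain. The same bounds hold for the square loss at average regret $\epsilon^2$. These upper bounds take effect after exponentially many rounds. For convex Lipschitz losses, sketched gradient descent reaches average regret $O(\epsilon)$ after $\epsilon^{-2}$ rounds with one more logarithmic factor of memory.

## 1. Introduction

An online kernel learner that keeps all its support vectors eventually exhausts any memory. Budgeted methods discard examples (Dekel et al., 2005). Approximation methods replace the kernel by an explicit feature mapping (Lu et al., 2016; Calandriello et al., 2017; Li & Liao, 2023). Zhang & Liao (2019) proposed to maintain randomized sketches of the kernel matrix, aiming at sublinear regret with space independent of the horizon, and Wen et al. (2024) extended their method to second-order updates.

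Zhang & Liao also pointed out the difficulty of determining how large a buffer must be. Existing lower bounds for kernel learning restrict the learner, for example to a number of stored examples (Dekel et al., 2005; Li & Liao, 2024), or to few kernel evaluations or low rank (Cesa-Bianchi et al., 2015). They also choose a hard kernel matrix. They do not give the cost of a specified kernel, and they leave open whether kernel approximation is necessary at all.

Memory has also been studied for $N$ experts (Srinivas et al., 2022; Peng & Zhang, 2023). Peng & Rubinstein (2023) obtained regret $\tilde O(\sqrt{NT})$ with $\mathrm{polylog}(NT)$ memory against oblivious adversaries, and Brukhim et al. (2026) obtained sublinear regret with polylogarithmic memory for bandits. These bounds are polynomial in the number of bits that name one expert, so they do not identify the memory that a class requires.

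In this paper, we prove that learning a class online takes essentially the same memory as storing a sketch of one of its members. Our results hold against oblivious adversaries, with free computation and a free read-only seed.

1. **Every class.** If the smallest sketch of accuracy $\epsilon$ has $R$ bits, then $R$ bits are necessary for average regret $\epsilon$. At long horizons, $R+O(\log((R+2)/\eta))$ bits suffice for average regret $\epsilon+\eta$ (Theorem 4).
2. **Every kernel.** For absolute, Lipschitz and square losses, the long-run memory of a normalized kernel is its maximum information gain, up to universal constants (Theorem 5). For convex Lipschitz losses, the same quantity determines the memory for $O(\sqrt T)$ regret up to a factor $O(\log T)$ (Corollary 2).
3. **Necessity of sketching.** Any $S$-bit kernel learner for the absolute loss implies an approximation of all kernel matrices by $O(S+1)$ explicit features (Corollary 1). Moreover, the only classes learnable under this loss to every accuracy in finite memory are those uniformly approximable by kernel balls (Corollary 3).

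## 2. Notations and Preliminaries

We write $\log$ for the binary logarithm and $[N]=\{1,\dots,N\}$. Let $\kappa$ be a positive semidefinite kernel on an arbitrary set $\mathcal X$, with $\kappa(x,x)\le1$. We call it *normalized* if $\sup_x\kappa(x,x)=1$. Let $\mathcal H_\kappa$ be its reproducing kernel Hilbert space (RKHS), $\phi(x)=\kappa(\cdot,x)$, and $K$ the kernel matrix of a sequence of instances. *Clipping* means projection onto $[-1,1]$. Constants in $O(\cdot)$ are universal unless stated otherwise.

### 2.1. Online Learning with Bounded Memory

Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$. Let $\mathcal L$ be a family of measurable losses $\ell:[-1,1]\to\mathbb R$ with $\sup\ell-\inf\ell\le4$. We use three subscripts:

- "abs" for the losses $|\hat y-y|$ with $y\in[-1,1]$;
- "sq" for the losses $(\hat y-y)^2$ with $y\in[-1,1]$;
- "Lip" for all 1-Lipschitz losses.

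At round $t$ the learner receives $x_t$, predicts $\hat y_t\in[-1,1]$, and receives $\ell_t\in\mathcal L$. The sequence is fixed in advance, and

$$\mathrm{Reg}(T)=\sup_{(x_t,\ell_t)_{t\le T}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(x_t))\big].$$

An *$S$-bit learner* has at most $2^S$ states and a read-only random seed, drawn independently of the data. The seed plays the role of the hash functions of a sketch, and its size is not limited. The prediction depends on the seed, the state and $x_t$. The next state may also depend on $\ell_t$ and on fresh coins.

Our algorithms have no clock: their rules are the same in every round. Our lower bounds also allow rules that depend on $t$ and $T$.

The **memory complexity** $M(\epsilon)$ is the least $S$ for which an $S$-bit learner without a clock has $\mathrm{Reg}(T)\le\epsilon T$ for all sufficiently large $T$.

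### 2.2. Randomized Sketches

A *randomized sketch of accuracy $\epsilon$* is a random list of codewords $h_1,\dots,h_N:\mathcal X\to[-1,1]$ such that

$$\mathbb E\min_{j\in[N]}\ \mathbb E_{(x,\ell)\sim\nu}\big[\ell(h_j(x))-\ell(f(x))\big]\le\epsilon \tag{1}$$

for every $f\in\mathcal F$ and every finitely supported distribution $\nu$ on $\mathcal X\times\mathcal L$. The **sketch size** $R(\epsilon)$ is the least possible $\log N$, or infinity if there is no sketch.

This is a static notion: the index $j$ is chosen with full knowledge of $f$ and $\nu$. It is a real-valued form of the probabilistic representations of Beimel et al. (2013), which Feldman & Xiao (2015) related to one-way communication complexity.

### 2.3. Information Gain

Define

$$\gamma(\epsilon)=\sup_{n,\ x_1,\dots,x_n}\frac12\log\det\Big(I+\frac{K}{n\epsilon^2}\Big),\qquad \mathcal I_T=\sup_{x_1,\dots,x_T}\frac12\log\det(I+K).$$

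The second quantity is the maximum information gain of Srinivas et al. (2010). The first is its form at accuracy $\epsilon$, and Corollary 2 compares them. The inequalities $\ln(1+u)\le u$ and $1+c^2u\le(1+u)^{c^2}$ give

$$\gamma(\epsilon)\le\epsilon^{-2},\qquad \gamma(\epsilon/c)\le c^2\gamma(\epsilon)\quad(c\ge1). \tag{2}$$

Taking $n=1$ gives $\gamma(\epsilon)\ge\log(1/\epsilon)$ for normalized kernels.

Let $\Delta_k\le1$ be the supremum of $\det K$ over $k$ instances, with $\Delta_0=1$. Expanding the determinant into principal minors and using $\binom nk\le n^k/k!$ gives

$$4^{\gamma(\epsilon)}\le\sum_{k\ge0}\frac{\Delta_k}{k!\,\epsilon^{2k}}. \tag{3}$$

## 3. Randomized Sketches for an Arbitrary Kernel

In this section, we construct two sketches that depend on the kernel but not on the data. Fix $\epsilon\in(0,1/2]$ and put $\lambda=\epsilon^2$. For a finitely supported distribution $\mu$ on $\mathcal X$, let

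$$C=\mathbb E_\mu[\phi(x)\otimes\phi(x)],\quad A=C+\lambda I,\quad d=\operatorname{tr}(CA^{-1}),\quad\Gamma=\ln\det(I+C/\lambda).$$

For $u\ge0$ we have $\frac u{1+u}\le\ln(1+u)$ and $\ln(1+u)+\frac u{1+u}\le\ln(1+4u)$. Approximating $\mu$ by empirical distributions therefore gives

$$d\le\Gamma\le2\ln2\cdot\gamma(\epsilon),\qquad\Gamma+d\le2\ln2\cdot\gamma(\epsilon/2). \tag{4}$$

We choose $\mu$ by the optimal design argument of Kiefer & Wolfowitz (1960).

**Lemma 1 (Design).** *There is a finitely supported $\mu$ such that $\langle\phi(x),A^{-1}\phi(x)\rangle\le d+1$ for all $x\in\mathcal X$.*

*Proof.* Choose $\mu$ whose $\Gamma$ is within $\lambda^2/4$ of the supremum. Along the path $(1-\alpha)\mu+\alpha\delta_x$, the derivative of $\Gamma$ at $\alpha=0$ is $\langle\phi(x),A^{-1}\phi(x)\rangle-d$. The second derivative is everywhere at least

$$-\|\phi(x)\otimes\phi(x)-C\|_{\mathrm F}^2/\lambda^2\ge-2/\lambda^2.$$

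If the first derivative exceeded one, the step $\alpha=\lambda^2/2$ would increase $\Gamma$ by more than $\lambda^2/4$, which is impossible. □

We fix this $\mu$ and write $D=d+1$.

**The codeword sketch.** Draw

$$N=\big\lceil10\,\epsilon^{-1}\ln(1/\epsilon)\,2^{\gamma(\epsilon/2)}\big\rceil \tag{5}$$

independent centered Gaussian processes with covariance $\kappa/D$, and clip them.

**The feature sketch.** Let $P$ project onto the eigenvectors of $C$ with eigenvalue above $\lambda$. Its rank is at most $2d$. Let $m_0=\lceil4D\rceil$, and let $\xi_1,\dots,\xi_{m_0}$ be independent centered Gaussian processes on $\mathcal H_\kappa$ with covariance $\langle\cdot,\cdot\rangle$. Define

$$w_f=\Big(Pf,\ m_0^{-1/2}\big(\xi_l(f-Pf)\big)_{l\le m_0}\Big),\qquad\psi(x)=w_{\phi(x)}. \tag{6}$$

The explicit feature mapping $\psi$ has dimension $m\le6d+5\le9\gamma(\epsilon)+5$.

## 4. Application to Online Learning

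We first show how to learn with any sketch while storing only one codeword index. We regard the codewords as experts with losses $a_t(i)\in[0,1]$.

The learner follows one expert and maintains a loss threshold $\theta$. The expert earns credit when its loss is below $\theta$, loses credit otherwise, and is replaced when its credit runs out. Replacements push the threshold up, while a slow random drift pulls it down. The speed of the whole process is drawn at random.

For an integer $J\ge8$, put $\eta=1/J$ and let $V=2^r$ be the least power of two with $V\ge NJ^2$. Set

$$G=80(r+1)J^2,\qquad\Lambda=16VJ^3,\qquad Q=J^6.$$

Credit is stored on the grid

$$\mathcal V=\{0\}\cup\{2^{l/G}:l=0,1,\dots,G(r+2)\},$$

whose largest point is $4V$. The operation $\mathrm{Round}$ sends a number to one of its two neighboring grid points at random, preserving its expectation.

> **Algorithm 1: Single-Codeword Learner**
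>
> Draw $q\in\{0,\dots,Q-1\}$ and $i\in[N]$ uniformly. Set $\theta=0$ and $v=2$. Write $p=1/(8\Lambda^q)$.
>
> In each round:
>
> 1. Follow expert $i$ and observe its loss $a$.
> 2. Set $v\leftarrow\mathrm{Round}(\min\{v+p(\theta-a),\,4V\})$.
> 3. If $v=0$, **switch**: draw a new uniform $i$, set $v=2$, and draw $U^+\sim\mathrm{Bernoulli}(1/V)$. Otherwise set $U^+=0$.
> 4. If $\theta>0$, draw $U^-\sim\mathrm{Bernoulli}(p\eta/V)$. Otherwise set $U^-=0$.
> 5. Set $\theta\leftarrow\theta+\eta(U^+-U^-)$.

Every round starts with $v\ge1$. Hence a switch has conditional probability at most $p$, and it is impossible when $\theta=1$. In particular, $\theta$ stays in $\{0,\eta,\dots,1\}$. The state is $(q,i,\theta,v)$.

The closest earlier algorithm is that of Feige et al. (2014) for hidden bandits, which stays or switches according to a moving threshold at a random time scale. It uses a clock and block statistics. With $N$ alternatives, its guarantee needs a horizon exponential in a power of $N$. Random time scales also appear in Drucker (2013), geometric counters in Morris (1978), and randomized finite-state learning in Hellman & Cover (1970). The credit mechanism is what lets us remove the clock, keep the overhead additive, and make the horizon polynomial in $N$ for fixed $\eta$.

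For convex 1-Lipschitz losses, we also use sketched gradient descent in the spirit of Zhang & Liao (2019). Extend each loss to $\mathbb R$ by $\tilde\ell(z)=\min_{u\in[-1,1]}\{\ell(u)+|z-u|\}$. This function is convex and 1-Lipschitz, agrees with $\ell$ on $[-1,1]$, and is at least the loss of the clipped prediction.

> **Algorithm 2: Rounded Sketched Gradient Descent**
>
> Draw $\psi$ from (6). Set $w=0$ and $B=\lceil1/\epsilon\rceil$.
>
> In each round:
>
> 1. Predict the clipped value of $z=\langle w,\psi(x_t)\rangle$, then choose $g\in\partial\tilde\ell_t(z)$.
> 2. Project $w-\epsilon g\psi(x_t)$ onto $[-B,B]^m$.
> 3. Round each coordinate without bias to a neighboring multiple of $1/\lceil\sqrt m/\epsilon\rceil$, and store the result as $w$.

## 5. Theoretical Analysis

In this section, we determine the sketch size of every kernel, bound the regret of both algorithms, and derive the memory complexity.

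### 5.1. Approximation Property

**Lemma 2 (Inner Product Preserving Property).** *For every $f\in\mathcal H_\kappa$ and $x\in\mathcal X$, the feature sketch satisfies*

$$\mathbb E\|w_f\|^2=\|f\|^2,\qquad\mathbb E\langle w_f,\psi(x)\rangle=f(x),\qquad\operatorname{Var}\langle w_f,\psi(x)\rangle\le\epsilon^2\|f\|^2.$$

*Proof.* The expectations follow from the covariance of the $\xi_l$. Since $I-P\preceq2\lambda A^{-1}$, Lemma 1 gives $\|(I-P)\phi(x)\|^2\le2\lambda D$. Also $\operatorname{Var}(\xi_l(u)\xi_l(u'))\le2\|u\|^2\|u'\|^2$. The variance is therefore at most $4\lambda D\|f\|^2/m_0\le\lambda\|f\|^2$. □

**Theorem 1 (Sketch Size).** *Let $\mathcal F$ be the unit ball of $\mathcal H_\kappa$.*

*(a) For every $\epsilon>0$, each of $R_{\rm abs}(\epsilon)$, $R_{\rm Lip}(\epsilon)$ and $R_{\rm sq}(\epsilon^2)$ is at least $\gamma(4\epsilon)-1$.*

*(b) For $\epsilon\in(0,1/2]$, each of $R_{\rm abs}(3\epsilon)$, $R_{\rm Lip}(3\epsilon)$ and $R_{\rm sq}(12\epsilon^2)$ is at most $\gamma(\epsilon/2)+O(\log(1/\epsilon))$.*

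*Proof of (a).* Apply (1) with labels $y=f(x)$, and use Jensen's inequality for the square loss. In all three cases,

$$\mathbb E\min_j\mathbb E_{x\sim\nu}|h_j(x)-f(x)|\le\epsilon \tag{7}$$

for every $f\in\mathcal F$ and every finitely supported $\nu$ on $\mathcal X$.

Fix $x_1,\dots,x_k$ with $\det K>0$, and let $\nu$ be uniform on them. Draw $f$ uniformly from the unit ball of the span of their features. Then $Y=(f(x_l))_{l\le k}$ is uniform on an ellipsoid of volume $\omega_k\sqrt{\det K}$, where $\omega_k$ is the volume of the Euclidean unit ball.

Averaging (7) over $f$, we find fixed vectors $c_1,\dots,c_N\in\mathbb R^k$ with $\mathbb E\min_j\|Y-c_j\|_1\le k\epsilon$. Consider the probability density

$$\rho(y)=\frac1N\sum_{j}(2\epsilon)^{-k}e^{-\|y-c_j\|_1/\epsilon}.$$

Entropy is at most cross-entropy, so

$$\ln\big(\omega_k\sqrt{\det K}\big)\le\mathbb E[-\ln\rho(Y)]\le\ln N+k\ln(2e\epsilon).$$

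Log-convexity of the gamma function gives $\omega_k^2\ge\pi^k/k!$. Hence $\Delta_k/k!\le N^2(4e^2\epsilon^2/\pi)^k$ for every $k$. By (3),

$$4^{\gamma(4\epsilon)}\le N^2\sum_{k\ge0}\Big(\frac{e^2}{4\pi}\Big)^k\le4N^2.$$

*Proof of (b).* We analyze the codeword sketch. Fix $f$ and $\nu$. Work in the finite-dimensional space spanned by $f$ and the features of the instances in the supports of $\mu$ and $\nu$. This space is invariant under $C$. On the support of $\nu$, an unclipped codeword has the form

$$e_z(x)=\langle z,\phi(x)\rangle/\sqrt D,\qquad z\sim\mathbb P_0=\mathcal N(0,I).$$

Let $\mathcal B=\{z:\mathbb E_\nu e_z(x)^2\le4\epsilon^2\}$. For the square loss, intersect this set with the slab

$$\big|\mathbb E_\nu[e_z(x)(f(x)-y)]\big|\le2\epsilon^2.$$

Consider the second Gaussian measure $\mathbb P_1=\mathcal N(0,\lambda A^{-1})$. Under it, Lemma 1 gives $\mathbb E\,e_z(x)^2\le\epsilon^2$ for every $x$. By Markov's inequality, the first condition has probability at least $3/4$. The linear form defining the slab has variance at most $4\epsilon^2$, so the slab has probability at least $\epsilon/2$.

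Under a centered Gaussian measure, a symmetric convex set and a symmetric slab are nonnegatively correlated (Khatri, 1967; Šidák, 1967). Thus $\mathbb P_1(\mathcal B)\ge3\epsilon/8$. Since

$$\frac{d\mathbb P_1}{d\mathbb P_0}(z)=e^{\Gamma/2}e^{-\langle z,Cz\rangle/(2\lambda)}\le e^{\Gamma/2},$$

we get $\mathbb P_0(\mathcal B)\ge(3\epsilon/8)e^{-\Gamma/2}$. By the symmetry of $\mathcal B$ and by (4),

$$
\begin{aligned}
\mathbb P_0\big(z-\sqrt Df\in\mathcal B\big)
&=e^{-D\|f\|^2/2}\,\mathbb E_{\mathbb P_0}\big[\mathbf 1_{\mathcal B}(z)\cosh(\sqrt D\langle z,f\rangle)\big]\\
&\ge\frac{3\epsilon}8e^{-(\Gamma+d+1)/2}\ \ge\ \frac\epsilon5\,2^{-\gamma(\epsilon/2)}.
\end{aligned}
$$

By (5), this event occurs for some codeword $h$ except with probability $\epsilon^2$. For that codeword, $h-f=e_{z-\sqrt Df}$. Therefore $\mathbb E_\nu|h-f|\le2\epsilon$, and for the square loss

$$\mathbb E_\nu[(h-y)^2-(f-y)^2]=\mathbb E_\nu(h-f)^2+2\,\mathbb E_\nu[(h-f)(f-y)]\le8\epsilon^2.$$

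Clipping increases neither $|h-f|$ nor $(h-y)^2$. Including the failure event, the accuracy is at most $2\epsilon+2\epsilon^2\le3\epsilon$ for Lipschitz losses and $12\epsilon^2$ for the square loss. □

**Remark 1.** Part (a) applies Shannon's rate-distortion lower bound to every principal minor. Part (b) uses the Gaussian shift argument familiar from small-ball estimates (Kuelbs & Li, 1993). The design makes one random list work for every $\nu$. No smoothness, compactness or eigenvalue decay is needed.

### 5.2. Regret Analysis

**Theorem 2 (Regret with One Codeword).** *Algorithm 1 has $O(N\eta^{-9}\log^2(N/\eta))$ states. For every fixed sequence of losses $a_t\in[0,1]^N$, every $T$ and every $i^*\in[N]$,*

$$\mathbb E\sum_{t=1}^Ta_t(i_t)\le\sum_{t=1}^Ta_t(i^*)+9\eta T+\Lambda^Q,$$

*where $i_t$ is the expert followed at round $t$, and $\Lambda^Q=(N/\eta)^{O(\eta^{-6})}$.*

*Proof.* There are at most $QN(J+1)|\mathcal V|$ states, which gives the first claim.

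Write $b_t=a_t(i^*)$. Condition on $q$ and put $L=\Lambda^q$, so that $p=1/(8L)$. Divide time into *epochs* of $n=\Lambda L$ rounds, and each epoch into $\Lambda$ *blocks* of $L$ rounds. These divisions are used only in the analysis.

Fix an epoch and the state at its start. Let $\bar b$ be the mean of $b_t$ over the epoch, and $\bar b_l$ its mean over block $l$. Let $\theta^*$ be the least multiple of $\eta$ that is at least $\bar b+2\eta$. Let $\theta_t$ be the threshold at the start of round $t$.

*Step 1: bad rounds.* Call block $l$ *bad* if some later block $l'$ of the epoch satisfies

$$\sum_{j=l+1}^{l'}(\bar b_j-\bar b)>\eta(l'-l).$$

Take the first bad block $l$ and such an $l'$, and repeat from the first bad block with index at least $l'$. The intervals $[l,l')$ cover all bad blocks, and the intervals $(l,l']$ are disjoint. So the number of rounds in bad blocks satisfies

$$n_{\rm bad}\le JL\sum_l|\bar b_l-\bar b|. \tag{8}$$

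Call the other rounds *good*. If $t$ is good and $t+u$ lies in the epoch, then

$$\sum_{\tau=t+1}^{t+u}b_\tau\le(\bar b+\eta)u+2L. \tag{9}$$

Here the term $2L$ covers the blocks containing $t$ and $t+u$.

*Step 2: the comparator is likely to be kept.* Divide the epoch into $pn/V=2J^3$ *windows* of $V/p$ rounds. Suppose that a switch occurs at a good round $t$ with $\theta_t\ge\theta^*$. We claim that, with conditional probability at least $1/(2N)$, this is the last switch in its window.

The new expert is $i^*$ with probability $1/N$, and we condition on this event. Let $Z_u$ be the sum of the rounding errors in rounds $t+1,\dots,t+u$. Stop this martingale at the earliest of:

- the end of the window;
- the first round from $t$ onward with $U^-=1$;
- the first $u$ with $|Z_u|>\frac12+\eta pu$.

Up to and including the stopping round, the threshold in use is at least $\bar b+2\eta$. By induction, the credit before rounding in round $t+u$ is

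$$v'=2+p\sum_{\tau=t+1}^{t+u}(\theta_\tau-b_\tau)+Z_{u-1}.$$

Indeed, (9) and $2pL=1/4$ give $5/4\le v'\le3+2pu\le4V$. Hence neither a switch nor a truncation occurs in that round.

The grid interval containing $v'$ has length at most $v'/G$. Also $v'$ is within $p$ of a grid point, namely the previous credit. The conditional variance of the rounding error is therefore at most $pv'/G$. For $\sigma\in\{1,2,4,\dots,V\}$, the stopped martingale thus satisfies

$$\mathbb EZ_{\sigma/p}^2\le\sigma(3+2\sigma)/G\le5\sigma^2/G.$$

Suppose that the third stopping rule applies at time $u$, and let $\sigma$ be the least of these values with $\sigma\ge pu$. Then $|Z_u|>\eta\sigma/2$. Doob's inequality and a union bound over $\sigma$ bound the probability of this event by $20(r+1)J^2/G=1/4$.

The second rule applies with probability at most $(V/p)(p\eta/V)=\eta\le1/8$. So with probability at least $1/2$ the window ends without another switch, which proves the claim.

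Let $s^*$ count the switches in the epoch that occur with $\theta_t\ge\theta^*$. By the claim, each window contains at most $2N$ of them at good rounds in expectation. Each bad round has a switch with probability at most $p$. Since $V\ge NJ^2$,

$$\mathbb Es^*\le p\,n_{\rm bad}+2\eta^2pn. \tag{10}$$

*Step 3: three balance inequalities.* Let $s$ count all switches in the epoch, and let $n^*$ count the rounds with $\theta_t>\theta^*$.

The credit lies in $[1,4V]$ between rounds. Rounding preserves its expectation, truncation can only lower it, and a switch adds two. Hence

$$p\,\mathbb E\sum_t\big(a_t(i_t)-\theta_t\big)\le2\,\mathbb Es+4V. \tag{11}$$

The integer $\theta/\eta$ lies in $[0,J]$. Its expected number of upward steps is $\mathbb Es/V$, and its expected number of downward steps is at most $p\eta n/V$. Hence

$$\mathbb Es\le p\eta n+VJ. \tag{12}$$

Finally, consider $\max\{\theta-\theta^*,0\}/\eta\in[0,J]$. In round $t$ it changes by $U^+-U^-$ if $\theta_t>\theta^*$, by at most $U^+$ if $\theta_t=\theta^*$, and not at all otherwise. Hence

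$$p\eta\,\mathbb En^*\le\mathbb Es^*+VJ. \tag{13}$$

We have $\sum_t\theta_t\le(\bar b+3\eta)n+n^*$. Combining this with (10)–(13) gives

$$\mathbb E\sum_ta_t(i_t)\le(\bar b+7\eta)n+Jn_{\rm bad}+\frac{V(J^2+2J+4)}p.$$

The last term is at most $2VJ^2/p=\eta n$. By (8), the expected regret in the epoch is at most

$$8\eta n+J^2L\sum_l|\bar b_l-\bar b|. \tag{14}$$

*Step 4: averaging over the speed.* Let $T'$ be the largest multiple of $\Lambda^Q$ not exceeding $T$. For $0\le q\le Q$, let $b^{(q)}\in\mathbb R^{T'}$ replace each $b_t$ by its mean over the block of length $\Lambda^q$ containing $t$.

These vectors are orthogonal projections of $b$ onto nested subspaces, so

$$\sum_{q<Q}\|b^{(q)}-b^{(q+1)}\|_2^2\le T'.$$

By Cauchy–Schwarz,

$$\frac1Q\sum_{q<Q}\|b^{(q)}-b^{(q+1)}\|_1\le\frac{T'}{\sqrt Q}=\eta^3T'.$$

Summing (14) over epochs gives $8\eta T'+J^2\|b^{(q)}-b^{(q+1)}\|_1$, whose mean over $q$ is at most $9\eta T'$. The remaining rounds contribute at most $\Lambda^Q$. □

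**Remark 2.** Algorithm 1 needs no read-only seed and observes only the loss of the expert it follows, so Theorem 2 also holds for adversarial bandits. Compared with Peng & Rubinstein (2023), it uses less memory at fixed $\eta$ and converges more slowly. Two restrictions cannot be removed in general. Logarithmic memory requires a horizon polynomial in $N$ (Srinivas et al., 2022), and sublinear regret against adaptive adversaries requires $\tilde\Omega(\sqrt N)$ memory (Peng & Rubinstein, 2023).

**Theorem 3 (Regret of Sketched Gradient Descent).** *For the unit ball of $\mathcal H_\kappa$, convex 1-Lipschitz losses and $\epsilon\in(0,1/2]$, Algorithm 2 uses $O(m\log(1/\epsilon))$ bits, where $m\le9\gamma(\epsilon)+5$. For every $T$,*

$$\mathrm{Reg}(T)\le3\epsilon T+\frac1{2\epsilon}.$$

*Proof.* Each coordinate takes $O(\sqrt m/\epsilon^2)$ values, and $m=O(\epsilon^{-2})$ by (2). This gives the memory bound.

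Fix $f$, and let $w^\circ=w_f$ if $\|w_f\|\le B$ and $w^\circ=0$ otherwise. The second case has probability at most $\epsilon^2$. Lemma 2 therefore gives

$$\mathbb E|\langle w^\circ,\psi(x)\rangle-f(x)|\le\epsilon+\epsilon^2.$$

Projection does not increase the distance to $w^\circ$, and rounding adds at most $\epsilon^2/4$ to its expected square. Thus

$$2\epsilon\,\mathbb E\big[g_t\langle w_t-w^\circ,\psi(x_t)\rangle\big]\le\mathbb E\|w_t-w^\circ\|^2-\mathbb E\|w_{t+1}-w^\circ\|^2+\tfrac54\epsilon^2,$$

where we used $\mathbb E\|\psi(x_t)\|^2\le1$. Sum over $t$ and use the convexity and Lipschitz continuity of $\tilde\ell_t$. The regret is at most $\frac1{2\epsilon}+\frac58\epsilon T+(\epsilon+\epsilon^2)T$. □

### 5.3. Complexity Analysis

**Theorem 4 (Memory Equals Sketch Size).** *Let $\mathcal F$ and $\mathcal L$ be arbitrary, as in Section 2.1, and let $\epsilon>0$.*

*(a) If an $S$-bit learner, even one with a clock, has $\mathrm{Reg}(T)\le\epsilon T$ at a single horizon $T$, then $S\ge R(\epsilon)$. In particular, $M(\epsilon)\ge R(\epsilon)$.*

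*(b) For every $\eta\in(0,1/2]$,*

$$M(\epsilon+\eta)\le R(\epsilon)+O\Big(\log\frac{R(\epsilon)+2}\eta\Big).$$

*The learner in (b) meets its regret bound for all $T\ge(2^{R(\epsilon)}/\eta)^{O(\eta^{-6})}$.*

*Proof.* For (a), include all the learner's coins in its seed. Draw the seed and a uniform round $t\in[T]$. For each state $j$, let $h_j$ be the prediction function used from state $j$ at round $t$. This list of at most $2^S$ functions does not depend on any data.

Fix $f$ and $\nu$, and give the learner independent examples from $\nu$. The example at round $t$ is independent of the seed and the current state. The conditional expected regret in that round is therefore at least

$$\min_j\mathbb E_\nu[\ell(h_j(x))-\ell(f(x))].$$

Averaging over $t$ and the seed proves (1).

For (b), let the seed be a sketch with $N=2^{R(\epsilon)}$ codewords. Run Algorithm 1 with $J=\lceil40/\eta\rceil$ on the losses

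$$a_t(i)=\tfrac14\big(\ell_t(h_i(x_t))-\inf\ell_t\big).$$

Given the seed, these losses are fixed, so Theorem 2 applies to the best codeword. Now apply (1) with $\nu$ equal to the empirical distribution of the sequence. We obtain

$$\mathrm{Reg}(T)\le\epsilon T+36T/J+4\Lambda^Q.$$

This is at most $(\epsilon+\eta)T$ once $T\ge40\Lambda^Q/\eta$. The state count in Theorem 2 gives the memory bound. □

**Theorem 5 (Memory of Every Kernel).** *Let $\mathcal F$ be the unit ball of $\mathcal H_\kappa$ and $\epsilon\in(0,1/2]$. If $M$ denotes any of $M_{\rm abs}(\epsilon)$, $M_{\rm Lip}(\epsilon)$ and $M_{\rm sq}(\epsilon^2)$, then*

$$\gamma(4\epsilon)-1\ \le\ M\ \le\ \gamma(\epsilon/8)+O(\log(1/\epsilon)).$$

*If $\kappa$ is normalized and $\epsilon\le1/16$, then $M=\Theta(\gamma(\epsilon))$ with universal constants.*

*Proof.* The lower bound follows from Theorems 4(a) and 1(a).

For the upper bound, apply Theorem 1(b) at accuracy $\epsilon/4$. Then apply Theorem 4(b) with $\eta=\epsilon/4$, or with $\eta=\epsilon^2/4$ for the square loss. The sketch size is $O(\epsilon^{-2})$ by (2), so the overhead is $O(\log(1/\epsilon))$.

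For the last claim, normalization gives $\gamma(\epsilon)\ge\log(1/\epsilon)$ and $\gamma(4\epsilon)\ge2$. By (2), the lower bound is then at least $\gamma(\epsilon)/32$, and the upper bound is $O(\gamma(\epsilon))$. □

**Remark 3.** The lower bound in Theorem 5 uses only independent examples with noiseless labels. The upper bound holds for arbitrary fixed sequences. In the long run, therefore, adversarial order and label noise cost at most a constant factor of memory for normalized kernels. Theorem 4 also covers the hinge loss, but we do not claim the lower bound of Theorem 5 for it.

## 6. Consequences

We first show that a successful learner, whatever its design, implies an approximation of the kernel matrix.

**Corollary 1 (Kernel Approximation Is Necessary).** *Let $\epsilon\le1/8$. Suppose that some $S$-bit learner for the unit ball of $\mathcal H_\kappa$ has $\mathrm{Reg}(T)\le\epsilon T$ under the absolute loss at some horizon. Then there is a data-independent random feature mapping of dimension at most $9S+14$ whose Gram matrix $\hat K$ on any $n$ instances satisfies*

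$$\mathbb E\hat K=K,\qquad\mathbb E(\hat K-K)^2\preceq16\epsilon^2nK.$$

*With this mapping, Algorithm 2 uses $O((S+1)\log(1/\epsilon))$ bits and has regret at most $12\epsilon T+1/(8\epsilon)$ at every horizon, for all convex 1-Lipschitz losses.*

*Proof.* Theorems 4(a) and 1(a) give $\gamma(4\epsilon)\le S+1$. Use the feature sketch at accuracy $4\epsilon$. For $f=\sum_l\alpha_l\phi(x_l)$ we have $w_f=\sum_l\alpha_l\psi(x_l)$ almost surely. Lemma 2 then gives unbiasedness and

$$\mathbb E\|(\hat K-K)\alpha\|^2\le16\epsilon^2n\,\alpha^\top K\alpha.$$

The last claim is Theorem 3. □

**Corollary 2 (Memory for Square-Root Regret).** *Consider the unit ball of $\mathcal H_\kappa$, convex 1-Lipschitz losses and a known horizon $T\ge4$. Regret $c\sqrt T$, with $c\ge1$, requires at least $\mathcal I_T/(16c^2)-1$ bits. Regret $4\sqrt T$ is achievable with $O((\mathcal I_T+1)\log T)$ bits.*

*Consequently, a fixed kernel admits $O(\sqrt T)$ regret with a constant number of $O(\log T)$-bit words if and only if $\mathcal H_\kappa$ is finite-dimensional. In this last statement, constants may depend on the kernel.*

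*Proof.* By definition, $\mathcal I_T\le\gamma(T^{-1/2})$. Theorems 4(a) and 1(a), with (2), give the lower bound.

For $1\le k\le T$, repeating each of $k$ instances at least $\lfloor T/k\rfloor$ times shows that

$$4^{\mathcal I_T}\ge\Big(\frac T{2k}\Big)^k\Delta_k. \tag{15}$$

For $k>T$ this holds because $\Delta_k\le1$. Substituting into (3) and using $k!\ge(k/e)^k$ gives

$$4^{\gamma(4/\sqrt T)}\le4^{\mathcal I_T}\sum_{k\ge0}(e/8)^k\le4^{\mathcal I_T+1}.$$

By (2), $\gamma(T^{-1/2})\le16(\mathcal I_T+1)$. Theorem 3 with $\epsilon=T^{-1/2}$ gives the upper bound.

If $\mathcal H_\kappa$ is finite-dimensional, then $m\le6\dim\mathcal H_\kappa+5$. Otherwise every $\Delta_k$ is positive, and (15) gives $\mathcal I_T/\log T\to\infty$. □

**Remark 4.** The Gaussian kernel on an entire Euclidean space has $\mathcal I_T=T/2$, so it needs $\Omega(T)$ bits. If some sequence has eigenvalues $\lambda_i(K)=\Omega(Ti^{-\beta})$ for $i\le T^{1/\beta}$, then $\Omega(T^{1/\beta})$ bits are needed. This does not contradict the constant-space statement of Zhang & Liao (2019), who assume $\lambda_i(K)=O(i^{-\beta})$ with $\beta>1$ and no factor $T$. Taken uniformly in $T$, that assumption bounds the trace of $K$, so it excludes kernels with $\kappa(x,x)\equiv1$.

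Finally, we show that kernels account for every class that can be learned in finite memory. A related connection between communication and factorization norms is due to Linial & Shraibman (2009).

**Corollary 3 (Finite Memory Forces a Kernel).** *Let $\mathcal F$ be any class of functions into $[-1,1]$. If $M_{\rm abs}(\epsilon)\le S$, there is a kernel with $\kappa(x,x)\le1$ such that every $f\in\mathcal F$ is within uniform distance $\epsilon$ of a function of RKHS norm at most $2^{S/2}$.*

*Moreover, $M_{\rm abs}(\epsilon)$ is finite for all $\epsilon>0$ if and only if, for every $\epsilon>0$, the class lies within uniform distance $\epsilon$ of a bounded ball in the RKHS of some bounded kernel.*

*Proof.* Theorem 4(a) gives a sketch with $N\le2^S$ that satisfies (7). Let $\mathcal H$ be the $L^2$ space of the seed and an independent uniform index $j\in[N]$. Define $\Phi(x)\in\mathcal H$ as the random variable $h_j(x)$, and put $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then $\kappa(x,x)\le1$.

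Fix $f$ and $\nu$, and let $j^*$ be the seed-dependent minimizer in (7). The element $w=N\mathbf 1\{j=j^*\}$ has norm $\sqrt N$, and $\langle w,\Phi(x)\rangle=\mathbb Eh_{j^*}(x)$. By Jensen's inequality,

$$\mathbb E_\nu|\langle w,\Phi(x)\rangle-f(x)|\le\epsilon.$$

The left side is linear in $\nu$. It is convex and weakly continuous in $w$ on the weakly compact ball of radius $\sqrt N$. Under these conditions, the minimum over $w$ and the supremum over $\nu$ can be exchanged (Fan, 1953). A single $w$ therefore works for every $\nu$, including all point masses. The function $\langle w,\Phi(\cdot)\rangle$ has RKHS norm at most $\sqrt N$.

Conversely, suppose that $\mathcal F$ is within $\epsilon\le1$ of a ball of radius $U\ge1$, with the kernel scaled so that $\kappa(x,x)\le1$. Theorem 1(b) gives a finite sketch of the unit ball that satisfies (7) at accuracy $\epsilon/U$. Multiply its codewords by $U$ and clip them. This shows that $R_{\rm abs}(2\epsilon)$ is finite for $\mathcal F$, and Theorem 4(b) completes the proof. □

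## 7. Conclusion

We have shown that, against oblivious adversaries and with free computation and read-only randomness, the long-run memory of online learning is the size of a static randomized sketch, up to a slack in accuracy and an additive logarithmic term. For every normalized kernel, under absolute, Lipschitz or square losses, this memory is the maximum information gain up to universal constants. For convex Lipschitz losses, sketched gradient descent is within a logarithmic factor of the best possible memory at $O(\sqrt T)$ regret. It remains open whether that factor is necessary, and for which kernels the optimal sketches can be evaluated quickly.
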